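# Continuous-time fictitious play under arbitrary costs: a characterization of nondegenerate zero-sum networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play converges in zero-sum networks, whatever costs are attached to the players' strategies. This paper proves a converse. Consider a finite $n$-person game, not necessarily a network game, in which interactions are nondegenerate and every player has at least three strategies. The game is equivalent to a zero-sum network if and only if, for a dense set of costs, all continuous-time fictitious plays have the same limit. Otherwise, on an open set of costs, either the equilibrium set is disconnected or some fictitious play fails to approach it. A second result concerns conflict networks without triangles or ineffective links. Such a network has the continuous-time fictitious-play property for all costs on multilateral strategies if and only if its valuation ratios multiply to one around every cycle.

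*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play; Zero-sum networks; Conflicts; Robinson's theorem; Shapley polygons

## 1. Introduction

Under fictitious play (Brown, 1951), each player responds optimally to the empirical frequencies of her opponents' past choices. Robinson (1951) proved that these frequencies approach equilibrium in two-person zero-sum games. Ewerhart and Valkanova (2020), henceforth EV, extended the conclusion to *zero-sum networks*, i.e., to $n$-person zero-sum games whose payoffs are sums of bilateral terms. They also showed that convergence can fail in a zero-sum game that is not a network game, and in a triangle of conflicts with heterogeneous valuations. These examples leave open whether zero-sum networks are a convenient special case or the true domain of the theorem.

The question needs some care. Fictitious play converges when every player has a strictly dominant strategy, and any game acquires such strategies if the other strategies are made costly enough. What distinguishes zero-sum networks is that convergence comes from the interaction and survives every change of costs. We therefore hold the interaction fixed and let the cost of each strategy vary.

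Our main result (Proposition 1) applies to any finite game in which each player has at least three strategies and interactions satisfy a generic nondegeneracy condition. There are two possibilities.

- The game is a zero-sum network, up to rescaling payoffs and adding strategically irrelevant terms. Then, for almost all costs, every continuous-time fictitious play (CTFP) converges to the same equilibrium.
- There is an open set of costs for which either the equilibrium set is disconnected or some CTFP fails to approach it.

The first statement follows quickly from EV. The contribution of this paper is that every other game falls under the second. Thus the zero-sum property and the network structure are both consequences of one requirement on learning: for typical costs, it should have a limit that does not depend on initial beliefs.

In two classes of games, convergence to the set of equilibria is already enough for a converse. A conflict network without triangles or ineffective links has the CTFP property for all costs if and only if its valuations are balanced around every cycle (Proposition 2). This holds for arbitrary success functions, and for arbitrarily small imbalances. Next, take a nondegenerate two-person zero-sum game in which the players interact and have at least three strategies each. Every sufficiently close game that is not strategically zero-sum loses the CTFP property on an open set of costs (Proposition 3).

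The proofs construct nonconvergent paths first and determine the costs afterwards. On a chain of conflicts, we build an oscillation that neither grows nor decays. We then close the chain with a player who leaves her usual strategy for a short spell in each round. Unless the resulting ring is zero-sum after rescaling, this spell feeds or drains the oscillation. In $3\times3$ games, this construction and a second one yield four inequalities that are necessary for convergence. An algebraic identity forces all four to be equalities.

*Related literature.* Hofbauer (1995) conjectured that a two-person game with a unique, completely mixed equilibrium that is stable under CTFP must be equivalent to a zero-sum game (see Ostrovski and van Strien, 2011, Conj. 1). That conjecture concerns a single cost vector, and we do not decide it. Our converse imposes its hypothesis on a dense set of costs, and it covers any number of players.

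The closest earlier converse is due to Hofbauer and Hopkins (2005). For two-person games, they tie the stability of a mixed equilibrium under *all* perturbed best-response dynamics to equivalence with a zero-sum game. So and Ma (2025) study a related notion for $n$ players. These papers vary the smoothing of the best response and linearize at the equilibrium. Here the learning rule is fixed and discontinuous, so no such linearization is available.

Nonconvergent cycles go back to Shapley (1964); see also Jordan (1993) and Gaunersdorfer and Hofbauer (1995). Krishna and Sjöström (1998) show that cyclic convergence is exceptional when both players use more than two strategies. Sparrow et al. (2008) and van Strien and Sparrow (2011) analyze a one-parameter family of $3\times3$ games. Their work includes paths on which both players remain indifferent, and Appendix C uses paths of that kind.

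Section 2 collects definitions and auxiliary results. Section 3 proves the characterization. Section 4 treats conflict networks and two-person games, and Section 5 concludes. The appendices state the results taken from the literature and construct the nonconvergent paths.

## 2. Preliminaries

### 2.1. Games, costs, and networks

A game $G$ has $n\ge2$ players, finite strategy sets $X_i$, and payoff functions $u_i$. We identify pure strategies with unit vectors and extend payoffs multilinearly. A *cost vector* $c$ consists of functions $c_i:X_i\to\mathbb R$, and $G^c$ is the game with payoffs $u_i(x)-c_i(x_i)$. A *restriction* of $G$ replaces each $X_i$ by a nonempty subset. Players left with one strategy are then ignored.

In a *network game*, $u_i(x)=\sum_{j\ne i}u_{ij}(x_i,x_j)$. A *zero-sum network* is a network game with $\sum_iu_i\equiv0$. We say that $G$ is *equivalent to a zero-sum network* if, for some weights $w_i>0$ and functions $r_i$, the payoffs $w_iu_i(x)-r_i(x_{-i})$ define a zero-sum network. This transformation preserves best responses. For $n=2$, one obtains the strategically zero-sum games of Moulin and Vial (1978).

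A *difference* of player $i$ is a vector $e=x_i'-x_i$ with $x_i'\ne x_i$. Let $e$ and $f$ be differences of players $i$ and $j$, and let $x$ be a pure profile of the remaining players. The numbers $u_i(e,f;x)$ and $u_j(e,f;x)$ are called *cross differences*. They do not depend on costs.

In a two-person game with strategies $0,1,2$ on each side, the *reduced matrix* $A$ of player 1 has entries
$$A_{ab}=u_1(a,b)-u_1(a,0)-u_1(0,b)+u_1(0,0)\qquad(a,b\in\{1,2\}).$$
The same formula with $u_2$ defines player 2's reduced matrix $B$. Renumbering strategies multiplies $\det A$ and $\det B$ by a common sign.

**Definition 1.** A game is *nondegenerate* if each pair of players $i,j$ is of one of the following two kinds.

- *Unlinked:* all cross differences $u_i(e,f;x)$ and $u_j(e,f;x)$ vanish.
- *Linked:* none of them vanishes, and both reduced matrices are nonsingular in every $3\times3$ restriction to players $i$ and $j$.

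Almost every game is nondegenerate. So is almost every network game on a given graph, when the $u_{ij}$ on its edges range over all functions on $X_i\times X_j$. This remains true if the bilateral games are required to be zero-sum.

### 2.2. Continuous-time fictitious play

We use the definition of EV. For a measurable path $m:[0,\infty)\to\prod_i\Delta(X_i)$, let $\alpha(\tau)=\tau^{-1}\int_0^\tau m$. The path is a *CTFP* if $m_i(\tau)$ is a mixed best response to $\alpha_{-i}(\tau)$ for all $i$ and all $\tau\ge1$. A game has the *CTFP property* if, along every CTFP, all accumulation points of $\alpha(\tau)$ as $\tau\to\infty$ are Nash equilibria.

**Definition 2.** A game is *learnable* if $\alpha(\tau)$ converges to the same profile along every CTFP. Learning *breaks down* in a game if its set of Nash equilibria is disconnected or it lacks the CTFP property. The game $G$ is *fragile* if learning breaks down in $G^c$ for all $c$ in some nonempty open set.

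A path that is constant at an equilibrium is a CTFP. Hence a game is learnable if and only if it has a unique equilibrium and the CTFP property.

### 2.3. Sources of breakdown

The first lemma allows us to work with small games.

**Lemma 1.** *If a restriction of $G$ has a disconnected equilibrium set, or lacks the CTFP property, for some costs, then $G$ has the same defect for some costs. If the defect occurs on a nonempty open set of costs in the restriction, it does so in $G$.*

**Proof.** Take the given costs, or a bounded open set of them. Assign to the omitted strategies any costs high enough to make them strictly dominated. The equilibria are then those of the restriction, and each CTFP of the restriction is a CTFP of the full game. □

Fix a reference strategy for each player, and let $z$ list the probabilities of all other strategies. Let $F(z)$ list the payoff advantages of these strategies over the respective reference strategies, and write $J(z)=DF(z)$. When working with $F$, we measure costs relative to the reference strategies. The next lemma is a standard index argument (cf. Gül et al., 1993).

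**Lemma 2.** *If $\det(-J(z))<0$ at some mixed profile $z$, then the game is fragile.*

**Proof.** By continuity, the inequality holds on an open set of completely mixed profiles $z^*$. Its image under $F$ is open. Put $c=F(z^*)$. The equilibria of $G^c$ are the fixed points of $z\mapsto\Pi(z+F(z)-c)$, where $\Pi$ is the Euclidean projection onto the set of mixed profiles. The fixed point $z^*$ is isolated, because $J(z^*)$ is nonsingular. By Lemma A.2, it is not the only one. □

The remaining two lemmas provide nonconvergent paths. Consider first players $g=1,\dots,k$, numbered modulo $k$, each with strategies $0$ and $1$. Whenever the ratios are defined, let
$$\Lambda=\prod_{g=1}^k\left|\frac{J_{g,g+1}}{J_{g+1,g}}\right|.$$

**Lemma 3.** *(i) Let $k\ge4$. Suppose that $J$ is constant, that $J_{gh}=0$ unless $h=g\pm1$, and that $J_{g,g+1}J_{g+1,g}<0$ for all $g$. If $\Lambda\ne1$, then the CTFP property fails for some costs. If also $\det J\ne0$, it fails on a nonempty open set of costs.*

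*(ii) Let $k=3$, with $J$ not necessarily constant. Suppose that $J_{gh}J_{hg}<0$ for all $g\ne h$ at every pure profile, and that $\det J<0$ at some pure profile. Then the CTFP property fails on a nonempty open set of costs.*

**Proof.** See Appendix B. □

A two-person game with at least three strategies per player is called *opposed* if $u_1(e,f)\,u_2(e,f)<0$ for all differences $e,f$, and $\det A\det B>0$ in every $3\times3$ restriction.

**Lemma 4.** *In an opposed game, either there is a constant $\rho>0$ with $u_2(e,f)=-\rho\,u_1(e,f)$ for all $e,f$, or the CTFP property fails on a nonempty open set of costs.*

**Proof.** See Appendix C. □

## 3. Zero-sum networks

We can now state the main result.

**Proposition 1.** *Let $G$ be a nondegenerate $n$-person game in which every player has at least three strategies.*

*(i) If $G$ is equivalent to a zero-sum network, then $G^c$ has the CTFP property and a convex equilibrium set for every $c$, and $G^c$ is learnable for almost every $c$.*

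*(ii) Otherwise, $G$ is fragile.*

*In particular, $G$ is equivalent to a zero-sum network if and only if $G^c$ is learnable for a dense set of cost vectors $c$.*

**Proof.** *(i)* This part uses neither nondegeneracy nor the number of strategies. After rescaling payoffs and costs, we may take $G$ to be a zero-sum network.

Let each player pay her cost to some other player, a device that EV credit to Ben-Sasson et al. (2007). This preserves best responses and turns $G^c$ into a zero-sum network, with payoffs $\tilde u_i$, say. Lemma A.1 gives the CTFP property. The equilibria are the zeros of the nonnegative convex function $\sum_i\max_{x_i}\tilde u_i(x_i,\mu_{-i})$, so they form a convex set (cf. Cai et al., 2016).

Let $\mu$ and $\mu'$ be equilibria of $G^c$ and $G^{c'}$, and put $\delta=\mu-\mu'$. Adding the equilibrium inequalities gives
$$\sum_i(c_i-c_i')\cdot\delta_i\le\sum_i\sum_{j\ne i}u_{ij}(\delta_i,\delta_j)=0.$$
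The double sum vanishes because it is the coefficient of $t^2$ in $\sum_iu_i(\mu'+t\delta)$.

Hence, if only $c_i(x_i)$ varies, the equilibrium probability of $x_i$ is a nonincreasing correspondence. It is therefore single-valued outside a countable set. The equilibrium correspondence has a closed graph, so the exceptional cost vectors form a measurable set. By Fubini's theorem, $G^c$ has a unique equilibrium for almost every $c$.

*(ii)* Suppose that $G$ is not fragile. By Lemma 1, no restriction of $G$ is fragile. We show in three steps that $G$ is equivalent to a zero-sum network.

*Step 1: Pairs.* Let $i,j$ be linked, and fix a pure profile $x$ of the others. In a $2\times2$ restriction,
$$\det(-J)=-u_i(e,f;x)\,u_j(e,f;x).$$
In a $3\times3$ restriction, $\det(-J)=\det A\det B$. By Lemma 2 and nondegeneracy, the game between $i$ and $j$ is opposed. Lemma 4 now gives numbers $\rho_{ij}(x)=1/\rho_{ji}(x)>0$ such that
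$$u_j(e,f;x)=-\rho_{ij}(x)\,u_i(e,f;x)\qquad\text{for all }e,f.\tag{1}$$

*Step 2: Triples.* Take three players $i,j,k$, and fix pure strategies of all others. For differences $e,f,g$ of the three players, write $T_i=u_i(e,f,g)$, and define $T_j$ and $T_k$ likewise. We claim that $T_i=0$. This is immediate unless $i$ is linked to both $j$ and $k$.

Suppose first that $j$ and $k$ are linked as well. Consider any $2\times2\times2$ restriction. Lemma 2 excludes $\det J>0$ at a pure profile, and Lemma 3(ii) excludes $\det J<0$. By (1), at the profile $(x_i,x_j,x_k)$,
$$\det J=J_{ij}J_{jk}J_{ki}\bigl(1-\rho_{ij}(x_k)\rho_{jk}(x_i)\rho_{ki}(x_j)\bigr).$$
It follows that
$$\rho_{ij}(x_k)\rho_{jk}(x_i)\rho_{ki}(x_j)=1\qquad\text{for all }x_i,x_j,x_k.\tag{2}$$
The three factors depend on different variables, so each is constant. Taking differences in (1) gives $T_j=-\rho_{ij}T_i$, $T_k=-\rho_{jk}T_j$, and $T_i=-\rho_{ki}T_k$. By (2), $T_i=-T_i$.

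Suppose next that $j$ and $k$ are unlinked. Then $T_j=T_k=0$, so $u_j(e,f)$ does not depend on $x_k$, and $u_k(e,g)$ does not depend on $x_j$. Extend $\rho_{ji}$ linearly in $x_k$, and $\rho_{ki}$ linearly in $x_j$. By (1),
$$T_i=-\rho_{ji}(g)\,u_j(e,f)=-\rho_{ki}(f)\,u_k(e,g).$$
If $\rho_{ji}(g)\ne0$ for some $g$, then $u_j(e,f)$ is a function of $e$ times a function of $f$. Player $j$'s reduced matrices against $i$ are then singular, contrary to nondegeneracy. Thus $T_i=0$ in this case too.

Consequently, cross differences do not depend on third players, and each $\rho_{ij}$ is a constant. Fix a pure profile $x^0$ and let $a_{ij}(x_i,x_j)=u_i(x_i-x_i^0,\,x_j-x_j^0)$. As a function of $x_{-i}$, the expression $u_i(x)-u_i(x_i^0,x_{-i})$ has no mixed second differences, so it is additive. Therefore, for some function $f_i$,
$$u_i(x)=u_i(x_i^0,x_{-i})+f_i(x_i)+\sum_{j\ne i}a_{ij}(x_i,x_j).\tag{3}$$
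Here $a_{ji}=-\rho_{ij}a_{ij}$ for linked pairs, and $a_{ij}=0$ otherwise.

*Step 3: Cycles.* We claim that the product of the $\rho_{ij}$ around every cycle of links is one. A chord splits a cycle into two shorter cycles whose products multiply to the original one. So it suffices to consider chordless cycles. Triangles are covered by (2).

Suppose that players $1,\dots,k$, with $k\ge4$, form a chordless cycle whose product is not one. Restrict each of them to two strategies, and all other players to one. The restriction satisfies the hypotheses of Lemma 3(i). We obtain a contradiction once the strategies are chosen so that $\det J\ne0$.

If $k$ is odd, then $\det J=\prod_gJ_{g,g+1}+\prod_gJ_{g+1,g}$. This is nonzero because $\Lambda\ne1$.

If $k$ is even, then $\det J$ is, up to sign, the product of two factors of the form
$$\prod_{g\text{ odd}}J_{g,g+1}\pm\prod_{g\text{ odd}}J_{g,g-1},\qquad \prod_{g\text{ even}}J_{g,g+1}\pm\prod_{g\text{ even}}J_{g,g-1}.$$
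Hold the strategies of players $2,\dots,k$ fixed. By (1), each factor vanishes for only one value of $J_{12}/J_{1k}$.

Now take three strategies of player 1. Their differences span a plane, on which $J_{12}$ and $J_{1k}$ are nonzero linear functionals. By nondegeneracy, player 2's pair of strategies can be chosen to make these functionals linearly independent. Player 1's three pairs then give three distinct values of $J_{12}/J_{1k}$. At least one of them yields $\det J\ne0$, which proves the claim.

The claim provides weights $w_i>0$ with $w_i=w_j\rho_{ij}$ on every link. Then $w_ia_{ij}+w_ja_{ji}=0$. The terms $f_i$ in (3) can be treated as transfers, as in part (i). Hence $G$ is equivalent to a zero-sum network. □

The three steps correspond to three features of a zero-sum network. Step 1 shows that any two players exchange payoffs at a fixed rate. Step 2 shows that third players have no influence on this exchange, which yields the network structure. Step 3 shows that the rates are consistent around cycles, so that all payoffs can be measured in a common unit.

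Neither hypothesis of Proposition 1 can be omitted.

**Example 1** *(Two strategies).* Let $X_1=\{0,1\}$ and $X_2=\{0,1,2\}$, with $u_1=x_1x_2$ and $u_2=-x_1x_2^2$. This game is nondegenerate. It is not equivalent to a zero-sum game, since the players' cross differences are not proportional.

For any costs, however, player 2's best response is a decreasing threshold rule in the probability of $x_1=1$. The same rule arises from the payoff $-x_1x_2$ with suitably changed costs. So learning never breaks down. (See Berger, 2005, for convergence in nondegenerate $2\times n$ games in general.)

**Example 2** *(One-sided influence).* Let both players have three strategies, with $u_1=\mathbf 1\{x_1=x_2\}$ and $u_2=0$. For almost all costs, player 2 has a strictly dominant strategy, to which player 1 has a unique best response. Then $G^c$ is learnable, although $G$ is not equivalent to a zero-sum game. Here nondegeneracy fails.

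## 4. Additional classes of games

In Proposition 1, breakdown includes disconnected equilibrium sets. Some such provision is needed, because potential games have the CTFP property for all costs (Monderer and Shapley, 1996; Harris, 1998). This section describes two settings in which it is not needed.

### 4.1. Conflicts

In a *conflict network*, the players are the nodes of a graph, and
$$u_i(x)=\sum_{j\in N(i)}v_{ij}\,p_{ij}(x_i,x_j).$$
Here $N(i)$ is the set of neighbors of $i$, the valuations $v_{ij}$ are positive, and the success functions satisfy $p_{ij}(x_i,x_j)+p_{ji}(x_j,x_i)=1$.

The bilateral costs of EV are absorbed in $c$. Our costs are functions of a player's whole multilateral strategy and need not be additive across links. The two specifications coincide when a player uses the same strategy against all her neighbors.

A link is *effective* if $p_{ij}$ has at least one nonzero cross difference. An ineffective link acts on incentives like a cost and can be deleted. Valuations are *balanced* if
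$$v_{i_1i_2}v_{i_2i_3}\cdots v_{i_ki_1}=v_{i_2i_1}v_{i_3i_2}\cdots v_{i_1i_k}$$
on every cycle $i_1,\dots,i_k$. The same cycle condition is familiar from conservative predator–prey systems (Volterra, 1931).

**Proposition 2.** *Let $G$ be a conflict network in which every link is effective.*

*(i) Learning breaks down in $G^c$ for some $c$ if and only if valuations are not balanced.*

*(ii) If the graph has no triangles, then $G^c$ has the CTFP property for every $c$ if and only if valuations are balanced.*

**Proof.** If valuations are balanced, there are weights $w_i>0$ with $w_iv_{ij}=w_jv_{ji}$. The bilateral payoffs $w_iv_{ij}(p_{ij}-\frac12)$ define a zero-sum network, and the proof of Proposition 1(i) applies.

Otherwise, some chordless cycle is unbalanced. We select two strategies for each player on it so that all its links have nonzero cross differences. Begin by choosing suitable differences for each link separately, so that each player holds two differences. Then go through the players one at a time.

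With the neighbors' differences fixed, player $i$'s two links define two nonconstant functions on $X_i$. Some pair of strategies is separated by both. Indeed, suppose the first function separates $x_i,x_i'$ and the second does not. Take a strategy at which the second has another value. The first separates this strategy from $x_i$ or from $x_i'$. Replace both of player $i$'s differences by that of the pair found. All cross differences along the cycle remain nonzero.

Restrict the other players to one strategy each. In the resulting game, $J_{g,g+1}J_{g+1,g}<0$ and
$$\Lambda=\prod_g\frac{v_{g,g+1}}{v_{g+1,g}}\ne1.$$
If the cycle has length at least four, Lemmas 1 and 3(i) show that the CTFP property fails for some costs. If it is a triangle, then $\det J\ne0$, and either Lemma 2 or Lemma 3(ii) applies. □

The two sufficient conditions of EV, pairwise homogeneous valuations and an acyclic graph, are both special cases of balance. Proposition 2 shows that balance is the exact condition, whatever the success functions.

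### 4.2. Two-person games

**Proposition 3.** *An opposed game $G$ is strategically zero-sum if and only if $G^c$ has the CTFP property for a dense set of cost vectors $c$.*

**Proof.** If the cross differences are proportional as in Lemma 4, then the decomposition (3) shows that $G$ is strategically zero-sum. The claim now follows from Lemma 4 and Proposition 1(i). □

The opposed games form an open set. It contains every nondegenerate zero-sum game between two linked players with at least three strategies each. Near such a game, every departure from the strategically zero-sum class destroys convergence on an open set of costs.

## 5. Concluding remarks

Among nondegenerate games with at least three strategies per player, zero-sum networks are, up to equivalence, exactly the games that are learnable for typical costs. The failures in Proposition 1 occur on open sets of costs. In this respect they differ from failures caused by ties in payoffs, such as that of Monderer and Sela (1996).

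Several limits should be noted. The costs that cause a breakdown need not be small. We prove that nonconvergent paths exist, but not that they attract an open set of initial beliefs, and the paths in Lemma C.1(i) use mixed best responses. For these reasons, we claim no converse in discrete time. Finally, for an unbalanced triangle of conflicts with $\det J>0$, we obtain a disconnected equilibrium set but do not determine whether the CTFP property can fail.

## Appendix A. Results from the literature

**Lemma A.1** *(Ewerhart and Valkanova, 2020, Prop. 1).* *In a zero-sum network, every CTFP converges to the set of Nash equilibria.*

**Lemma A.2.** *Let $\phi$ be a continuous self-map of a compact convex subset of $\mathbb R^d$. Suppose that $\phi$ has a unique fixed point $z^*$, that $z^*$ is interior, and that $\phi$ is smooth near $z^*$. Then $\det(I-D\phi(z^*))\ge0$.*

This follows from the theory of the fixed-point index (Granas and Dugundji, 2003). The total index is one, and a nonsingular fixed point has index $\operatorname{sgn}\det(I-D\phi)$.

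## Appendix B. Proof of Lemma 3

### B.1. Periodic schedules

A *schedule* consists of a number $P>0$ and arcs $I_g\subset\mathbb R/\mathbb Z$, with lengths $\ell_g\in(0,1)$ and indicators $\mathbf 1_g$. At time $\tau=e^{P\theta}$, player $g$ uses strategy $m_g=\mathbf 1_g(\theta)$. Her empirical frequency is then $z_g=\ell_g+P\xi_g(\theta)$, where
$$\xi_g(\theta)=\int_0^1\left(\frac{e^{-Pr}}{1-e^{-P}}-\frac1P\right)\mathbf 1_g(\theta-r)\,dr.$$

The kernel extends analytically to $P=0$, where it equals $\frac12-r$. We use these formulas for all $P$ near zero. The function $\xi_g$ is periodic, has mean zero, is $O(\ell_g)$, and satisfies $\xi_g'=\mathbf 1_g-\ell_g-P\xi_g$. Hence
$$\int_{I_g}\xi_h'=C_{gh}-P\int_{I_g}\xi_h,\qquad C_{gh}=|I_g\cap I_h|-\ell_g\ell_h.\tag{4}$$

Player $g$'s *signal* is
$$y_g=\frac{F_g(\ell+P\xi)-F_g(\ell)}{P},\qquad\text{so that}\qquad y_g'=\sum_hJ_{gh}(z)\,\xi_h'.\tag{5}$$
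It is a polynomial in $P$, $\ell$, and $\xi$. At $P=0$, it equals $\sum_hJ_{gh}(\ell)\xi_h$.

The arc $I_g$ *fits* if $y_g$ has the same value $\gamma_g$ at both endpoints, is larger between them, and is smaller outside the arc. If $P>0$ and all arcs fit, the schedule is a CTFP for the costs
$$c_g=F_g(\ell)+P\gamma_g.\tag{6}$$
Every $z(\theta)$ is then a completely mixed accumulation point, and it is not an equilibrium when $y_1(\theta)\ne\gamma_1$. So the CTFP property fails.

### B.2. A neutral schedule on the chain

Set $P=0$ and $\ell_k=0$. We construct arcs $I_1,\dots,I_{k-1}$ with three properties.

- **(N1)** All endpoints are distinct. For $g\le k-2$, each of $I_g,I_{g+1}$ contains exactly one endpoint of the other, and $C_{g,g+1}=0$.
- **(N2)** Every arc fits. The slope of $y_g$ is positive at the left endpoint of $I_g$ and negative at the right endpoint.
- **(N3)** The signal $y_k$ has a unique maximizer $\theta^*$, with nonzero one-sided slopes. The point $\theta^*$ is an endpoint of $I_1$ and lies outside $I_{k-1}$.

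Start with players 1 and 2 and any $\ell_1,\ell_2\in(0,1)$. If $J_{12}>0$, take
$$I_1=[0,\ell_1],\qquad I_2=[\ell_1\ell_2-\ell_2,\ \ell_1\ell_2].$$
If $J_{12}<0$, exchange the two roles. Each $\xi_g$ rises on $I_g$ and falls elsewhere, so (N1) and (N2) follow from (4).

*Case (i).* Rename the strategies of player $k-1$ at the outset, if necessary, so that
$$J_{k,k-1}(\Lambda-1)>0.\tag{7}$$
Add players $g=3,\dots,k-1$ in turn, and write $h=g-1$. The function $J_{gh}\xi_h$ peaks at the right endpoint of $I_h$ if $J_{gh}>0$, and at the left endpoint otherwise. Place a short arc $I_g$ around this peak, with the fraction $\ell_h$ of it inside $I_h$. Then $C_{gh}=0$, and (N2) holds for $g$.

The signal $y_h$ changes by $J_{hg}\xi_g=O(\ell_g)$, and its endpoint values remain equal. Its slope changes by $J_{hg}\mathbf 1_g+O(\ell_g)$. Since $J_{gh}J_{hg}<0$, the term $J_{hg}$ has the same sign as the existing slope at that endpoint. Thus $y_h$ remains strictly monotone on fixed neighborhoods of its endpoints, and (N2) persists for small $\ell_g$.

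Finally, $y_k=J_{k1}\xi_1+J_{k,k-1}\xi_{k-1}$. As $\ell_{k-1}\to0$, the arc $I_{k-1}$ shrinks to an endpoint of $I_{k-2}$, which is not an endpoint of $I_1$. So (N3) holds for small $\ell_{k-1}$.

*Case (ii).* Name player 3's strategies so that $\det J<0$ at a pure profile $(\bar z_1,\bar z_2,0)$. Choose $(\ell_1,\ell_2)$ close to $(\bar z_1,\bar z_2)$, so that the sign conditions hold at $(\ell_1,\ell_2,0)$. The four slopes of $y_3$ are
$$J_{31}(m_1-\ell_1)+J_{32}(m_2-\ell_2),\qquad m_1,m_2\in\{0,1\}.$$
Each is a polynomial in $(\ell_1,\ell_2)$ that is nonzero at $(1-m_1,m_2)$. So we may assume that none vanishes.

During one period, $(m_1,m_2)$ moves once around the unit square. The slope is an affine function of $(m_1,m_2)$ and has mean zero, so it changes sign exactly twice. Hence $y_3$ has a unique maximizer $\theta^*$, which is an endpoint of $I_1$ or $I_2$.

Renaming a player's strategies replaces her arc by its complement and preserves (N1) and (N2). After exchanging players 1 and 2 and renaming their strategies, we may therefore assume that $\theta^*$ is an endpoint of $I_1$ and that $J_{31},J_{12}>0$. Then $\theta^*$ is the right endpoint of $I_1$, and (N2) gives $\theta^*\notin I_2$. This proves (N3). Condition (7) holds as well, because
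$$0>\det J=J_{21}J_{13}J_{32}(1-\Lambda),\qquad J_{21}J_{13}>0.$$

### B.3. Closing the ring

From now on, $J$ without an argument is evaluated at $(\ell_1,\dots,\ell_{k-1},0)$. Define positive weights by $w_1=1$ and $w_gJ_{g,g+1}=-w_{g+1}J_{g+1,g}$ for $g\le k-2$. In the neutral schedule, $y_g$ has mean zero and $I_g$ is a superlevel set of it. Therefore all terms of
$$\Omega=\sum_{g<k}w_g\int_{I_g}y_g$$
are positive.

Place an arc $I_k$ of length $\ell_k=\varepsilon$ around the endpoint $\theta^*$ of $I_1$, with the fraction $s$ of it inside $I_1$. Treat $\ell$ as a parameter. The unknowns are $P$, $s$, and the overlaps $o_g=|I_g\cap I_{g+1}|$ for $g\le k-2$. They determine the schedule up to rotation. We solve the $k$ equations
$$E_g:=\frac1{\ell_g}\int_{I_g}y_g'=0\qquad(g=1,\dots,k).\tag{8}$$

The cyclic order of the endpoints is fixed. So the value of each $\xi_h$ at each endpoint is given by an analytic formula, which extends across $\varepsilon=0$. The integral in $E_k$ vanishes at $\varepsilon=0$. Hence all $E_g$ extend analytically.

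At $\varepsilon=P=0$,
$$E_k=J_{k1}(s-\ell_1)-J_{k,k-1}\ell_{k-1}.$$
Its values at $s=0$ and $s=1$ are the one-sided slopes in (N3), so it has a zero in $(0,1)$. Together with the neutral schedule, this solves (8).

The derivative of (8) with respect to the unknowns is nonsingular at this solution. Indeed, by (4), a vector in its kernel satisfies
$$J_{g,g-1}\,do_{g-1}+J_{g,g+1}\,do_g=dP\int_{I_g}y_g\qquad(g<k),$$
where $do_0=do_{k-1}=0$. The weighted sum of these equations is $0=\Omega\,dP$. Thus $dP=0$, then successively $do_1=\dots=do_{k-2}=0$, and finally $ds=0$.

The implicit function theorem gives a solution of (8) that is analytic in $\ell$. By local uniqueness, it has $P=0$ and $o_g=\ell_g\ell_{g+1}$ whenever $\varepsilon=0$.

*The arcs fit.* As $\varepsilon\downarrow0$, the signals converge uniformly to the neutral ones, and
$$y_g'=\sum_hJ_{gh}(\mathbf 1_h-\ell_h)+O(\varepsilon).$$
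For $g<k$, the only new term near an endpoint of $I_g$ is $J_{1k}\mathbf 1_k$, for $g=1$. It has the sign of the existing slope, as in B.2. So each $y_g$ with $g<k$ is strictly monotone on fixed neighborhoods of its endpoints. Likewise, on a fixed neighborhood of $\theta^*$, the signal $y_k$ increases up to the endpoint of $I_1$ and decreases afterwards. Together with (8), these facts show that all arcs fit for small $\varepsilon>0$, locally uniformly in the other lengths.

*The period is positive.* We have $P=O(\varepsilon)$ and $C_{g,g+1}=O(\varepsilon)$. Equations (4), (5), and (8) give
$$\sum_hJ_{gh}\Bigl(C_{gh}-P\int_{I_g}\xi_h\Bigr)=O(\varepsilon^2).\tag{9}$$
In case (i), the error is zero. In case (ii), it comes from replacing $J_{gh}(z)$ by $J_{gh}$, a change of order $\varepsilon$. If $3\in\{g,h\}$, then $\int_{I_g}|\xi_h'|=O(\varepsilon)$. If $\{g,h\}=\{1,2\}$, then $J_{gh}(z)$ depends only on $z_3=\varepsilon+O(\varepsilon^2)$, and $\int_{I_g}\xi_h'=O(\varepsilon)$. This justifies (9).

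Take the weighted sum of (9) over $g<k$, and separately the equation for $g=k$:
$$P\Omega=J_{1k}C_{1k}+w_{k-1}J_{k-1,k}C_{k-1,k}+O(\varepsilon^2),$$
$$J_{k1}C_{1k}+J_{k,k-1}C_{k-1,k}=O(\varepsilon^2).$$
By (N3), $C_{k-1,k}=-\varepsilon\ell_{k-1}$. Eliminating $C_{1k}$ yields
$$P=\varepsilon\,\frac{\ell_{k-1}}{\Omega}\left|\frac{J_{1k}}{J_{k1}}\right|J_{k,k-1}(\Lambda-1)+O(\varepsilon^2).\tag{10}$$
By (7), $P>0$ for small $\varepsilon>0$. So the CTFP property fails for the costs $c(\ell)$ given by (6).

To obtain an open set of costs, it remains to find such a schedule at which $Dc(\ell)$ is nonsingular.

### B.4. Open sets of costs in case (i)

At $\varepsilon=0$, the matrix $Dc$ is $J$ with $(\partial P/\partial\varepsilon)\gamma$ added to its last column. Let $\ell_{k-1}\to0$, keeping the earlier arcs fixed. Then $\gamma$ stays bounded, and $\Omega$ is at least the fixed positive number $\int_{I_1}y_1$. By (10), the added column tends to zero. So if $\det J\ne0$, then $Dc$ is nonsingular when first $\ell_{k-1}$ and then $\varepsilon$ are chosen small.

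### B.5. Open sets of costs in case (ii)

Here a second-order calculation is needed. For $c$ near $F(\ell_1,\ell_2,0)$, write the indifference conditions of players 1, 2, and 3 locally as
$$z_2=\varphi(z_3),\qquad z_1=\psi(z_3),\qquad z_1=\sigma(z_2).$$
Put $\Gamma=\psi-\sigma\circ\varphi$. The number $\Gamma(0)$ depends only on $c$, and it vanishes at $c(\ell)$ when $\varepsilon=0$.

Since $J_{12}J_{21}\ne0$, we may use $(c_1,c_2,\varepsilon)$ as local coordinates in place of $\ell$. If $Dc$ were singular at all nearby points with $\varepsilon>0$, then $c_3$ would not depend on $\varepsilon$ in these coordinates, and $\Gamma(0)$ would remain zero. It therefore suffices to show that $\Gamma(0)\ne0$ for small $\varepsilon>0$.

Replace each of $\varphi,\psi,\sigma$ by its secant through the two points at which the respective player switches, or by its tangent if these coincide. Write the resulting affine functions as
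$$\tilde\varphi(z)=q+az,\qquad\tilde\psi(z)=p+bz,\qquad\tilde\sigma(z)=p-\eta-d(z-q).$$
As $\varepsilon\to0$, we have $p\to\ell_1$, $q\to\ell_2$, $a\to-J_{13}/J_{12}>0$, and $d\to J_{32}/J_{31}$.

Along the schedule, $z_3=\varepsilon+O(\varepsilon^2)$. On $I_3$, also $z_2=\varphi(\varepsilon)+O(\varepsilon^2)$. Hence, at the point $\varepsilon$, the affine function $\tilde\psi-\tilde\sigma\circ\tilde\varphi$ agrees with $\Gamma$ up to $O(\varepsilon^4)$ in value and $O(\varepsilon^2)$ in slope. Its value at zero is $\eta$. By Taylor's formula,
$$\Gamma(0)=\eta+\tfrac12\varepsilon^2\Gamma''(0)+O(\varepsilon^3).\tag{11}$$

To compute $\eta$, return to the time $\tau$ and define
$$Y_1=\tau(z_2-\tilde\varphi(z_3)),\quad Y_2=\tau(z_1-\tilde\psi(z_3)),\quad Y_3=\tau(z_1-\tilde\sigma(z_2)).$$
Each $Y_g$ vanishes whenever player $g$ switches, and
$$\dot Y_1=m_2-q-am_3,\quad\dot Y_2=m_1-p-bm_3,\quad\dot Y_3=m_1-p+d(m_2-q)+\eta.$$
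It follows that $H=(m_1-p)Y_1-(m_2-q)Y_2$ is continuous, and constant while $m_3=0$.

Consider a spell with $m_3=1$, of duration $T$. Throughout it, $m_2=0$, while $m_1=1$ for a time $T_1$ and then $m_1=0$ for a time $T_2$. Put $v=p+dq$. Since $Y_3$ vanishes at both ends of the spell,
$$T_1=(v-\eta)T,\qquad T_2=(1-v+\eta)T.$$
The next spell is longer by the factor $\lambda=e^P$. Let $R$ be the duration of the gap between the two spells. Over this gap, $Y_1$ moves from $-(q+a)T_2$ to $(q+a)\lambda T_1$. Because $H$ is constant,
$$q\,\Delta Y_2=(q+a)\bigl(pT_2-(1-p)\lambda T_1\bigr).$$
Moreover, $0=\Delta Y_3=\Delta Y_2+d\,\Delta Y_1+\eta R$. Combining these relations gives
$$q\eta R=(q+a)\,T\,\bigl[v(1-v)(\lambda-1)-\eta\bigl(v+(1-v)\lambda\bigr)\bigr].$$
Now $T/R\sim\varepsilon$ and $\lambda-1\sim P$. Also, $v$ tends to the limiting value of $s$, which lies in $(0,1)$. Therefore
$$\eta\sim(1+a/q)\,v(1-v)\,\varepsilon P.$$

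In the neutral schedule, each $\xi_g$ is uniformly distributed on a centered interval of length $\ell_g(1-\ell_g)$. This gives $\Omega=J_{12}\,\ell_1(1-\ell_1)\,\ell_2(1-\ell_2)$. Let $a,d,v$ now denote their limits. Then (10) and (11) yield
$$\lim_{\varepsilon\downarrow0}\frac{\Gamma(0)}{\varepsilon^2}=\frac{(1+a/\ell_2)\,v(1-v)\,a\,d\,(\Lambda-1)}{\ell_1(1-\ell_1)(1-\ell_2)}+\frac{\Gamma''(0)}2.\tag{12}$$

The right-hand side is a rational function of $(\ell_1,\ell_2)$. We show that it is not identically zero. Near $(\bar z_1,\bar z_2)$, the term $\Gamma''(0)$ is bounded, because implicit differentiation produces only entries of $J$ in its denominator. There, also $a>0$, and $a$, $d$, and $\Lambda-1$ are bounded away from zero.

Fix $\ell_2\in(0,1)$ near $\bar z_2$, and let $\ell_1\to\bar z_1$. The limit of $v(1-v)$ vanishes only if $J_{31}=\pm J_{32}\ell_2$. For each sign, this is an affine equation in $\ell_2$ that fails at $\ell_2=0$. For any $\ell_2$ other than its solutions, the first term in (12) is therefore unbounded.

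The requirements on $(\ell_1,\ell_2)$ in B.2 are open. So we may choose $(\ell_1,\ell_2)$ such that (12) is nonzero. This completes the proof of Lemma 3. □

## Appendix C. Proof of Lemma 4

For a $2\times2$ matrix with nonzero entries, let $\chi(M)=M_{11}M_{22}/(M_{12}M_{21})$.

**Lemma C.1.** *Consider a $3\times3$ game with $A_{ab}B_{ab}<0$ for all $a,b$ and with $\chi(B)>\chi(A)$. Suppose that either*

*(i) all entries of $A$ are positive and $\det A,\det B>0$; or*

*(ii) $A_{11}>0$ and the other entries of $A$ are negative.*

*Then the CTFP property fails on a nonempty open set of costs.*

**Proof.** *(i)* Let $x,y\in\mathbb R^2$ be the two players' empirical frequencies of strategies 1 and 2. For small, strictly positive $p,q\in\mathbb R^2$, choose costs such that the advantages over strategy 0 are $A(y-q)$ and $B^{\mathsf T}(x-p)$. These costs form an open set. Put $Y=\tau A(y-q)$ and $Z=\tau B^{\mathsf T}(x-p)$.

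In *phase* $(a,b)$, player 1 uses row $a$ with probability $(B^{\mathsf T}p)_b/B_{ab}$, and player 2 uses column $b$ with probability $(Aq)_a/A_{ab}$. Both put the remaining probability on strategy 0. Then $Y_a$ and $Z_b$ are constant, while
$$\dot Y_{3-a}=\mp\frac{q_{3-b}\det A}{A_{ab}},\qquad\dot Z_{3-b}=\pm\frac{p_{3-a}\det B}{|B_{ab}|}.$$
The upper signs apply if $a=b$. These choices are best responses as long as $Y_a=Z_b=0$ and $Y,Z\le0$.

Choose play before $\tau=1$ so that $Y(1)=0$ and $Z(1)=(0,-\zeta)$, with $\zeta>0$ small. Run through the phases $(1,1),(1,2),(2,2),(2,1)$ repeatedly, ending each phase when its rising coordinate reaches zero. The durations $d_{ab}$ in one round, and the first duration $d_{11}^+$ of the next, satisfy
$$\frac{d_{11}q_2}{A_{11}}=\frac{d_{12}q_1}{A_{12}},\quad\frac{d_{12}p_2}{B_{12}}=\frac{d_{22}p_1}{B_{22}},\quad\frac{d_{22}q_1}{A_{22}}=\frac{d_{21}q_2}{A_{21}},\quad\frac{d_{21}p_1}{B_{21}}=\frac{d_{11}^+p_2}{B_{11}}.$$
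So each round is longer than the preceding one by the factor $\lambda=\chi(B)/\chi(A)>1$, and we obtain a CTFP.

After $r$ rounds, $Y=0$ and $Z_2=-\zeta\lambda^r$, while $\tau$ is asymptotic to a positive multiple of $\lambda^r$. Along these times, $y=q$ and $Z_2/\tau$ has a negative limit. In the limiting profile, column 2 has positive probability but is strictly worse than column 0. That profile is not an equilibrium.

*(ii)* Consider four binary players on a ring. Players 1 and 3 stand for rows 1 and 2, and players 2 and 4 stand for columns 1 and 2. Their advantage functions are those of the $3\times3$ game, so that
$$A=\begin{pmatrix}J_{12}&J_{14}\\J_{32}&J_{34}\end{pmatrix},\qquad B=\begin{pmatrix}J_{21}&J_{41}\\J_{23}&J_{43}\end{pmatrix}.$$
The sign pattern implies $\det A,\det B<0$, hence $\det J\ne0$. Since $\chi(A)<\chi(B)<0$, we have $\Lambda=\chi(A)/\chi(B)>1$. Also $J_{43}>0$. Thus (7) holds without renaming, and Appendix B provides fitting schedules for an open set of costs.

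Because $J_{12}>0>J_{32}$, the short arc $I_3$ surrounds the left endpoint of $I_2$, which lies outside $I_1$. Because $J_{41}>0$, the short arc $I_4$ surrounds the right endpoint of $I_1$, which lies outside $I_2$. So we may assume $I_1\cap I_3=I_2\cap I_4=\varnothing$.

Let the row player use row 1 on $I_1$, row 2 on $I_3$, and row 0 elsewhere. Let the column player act likewise with $I_2$ and $I_4$. Since all arcs fit, this is a CTFP. Its frequencies are periodic in $\ln\tau$ and completely mixed, and rows 0 and 1 are not always equally good. So the CTFP property fails. □

**Proof of Lemma 4.** Suppose that the CTFP property does not fail on any nonempty open set of costs. By Lemma 1, the same is true of each $3\times3$ restriction. Fix one.

Number its strategies so that $A_{11}$ has the largest absolute value among all cross differences of $u_1$. Write
$$A=\kappa\begin{pmatrix}1&t\\s&st+\delta\end{pmatrix},\qquad B=-\kappa'\begin{pmatrix}1&t'\\s'&s't'+\delta'\end{pmatrix}.$$
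Up to sign, $\kappa s$, $\kappa(1-s)$, $\kappa t$, and $\kappa(1-t)$ are cross differences. They are nonzero, so maximality gives $s,t\in(0,1)$. Since the game is opposed, also $s',t'\in(0,1)$, $\kappa\kappa'>0$, and $\delta\delta'>0$.

Exchanging rows 0 and 1 reverses the signs of $\kappa,\kappa',\delta,\delta'$. Exchanging the players reverses the signs of $\kappa,\kappa'$ only. Both operations keep $s,t,s',t'$ in $(0,1)$. So we may assume that $\kappa,\kappa',\delta,\delta'>0$.

Put $s_0=s$, $s_1=1-s$, $t_0=t$, and $t_1=1-t$. For $i,j\in\{0,1\}$, list the rows in the order $(i,1-i,2)$ and the columns in the order $(j,1-j,2)$. Player 1's reduced matrix becomes
$$A^{ij}=(-1)^{i+j}\kappa\begin{pmatrix}1&t_j\\s_i&s_it_j+(-1)^{i+j}\delta\end{pmatrix}.$$
Hence
$$\chi(A^{ij})=1+(-1)^{i+j}\omega_{ij},\qquad\omega_{ij}=\frac{\delta}{s_it_j}>0.$$
The same formulas, with primes, hold for $-B^{ij}$.

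We claim that $\chi(B^{ij})\le\chi(A^{ij})$ for all four pairs $(i,j)$. Suppose that this fails for some pair.

- If $i=j$, Lemma C.1(i) applies directly.
- If $i\ne j$ and $s_it_j>\delta$, then $B^{ij}$ is positive and both determinants are negative. Exchange the two non-reference columns, and then the players. Each operation reverses the comparison between $\chi(A)$ and $\chi(B)$, so Lemma C.1(i) applies.
- If $i\ne j$ and $s_it_j<\delta$, then only the lower right entry of $A^{ij}$ is positive. Exchange the two non-reference rows and also the two non-reference columns. This preserves $\chi$, and Lemma C.1(ii) applies.

The remaining case, $i\ne j$ and $s_it_j=\delta$, is excluded because cross differences are nonzero. Each possibility contradicts our assumption, which proves the claim.

Thus $\omega_{ij}'\le\omega_{ij}$ for $i=j$, and $\omega_{ij}'\ge\omega_{ij}$ for $i\ne j$. It follows that
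$$\omega_{00}'\omega_{11}'\le\omega_{00}\omega_{11}=\omega_{01}\omega_{10}\le\omega_{01}'\omega_{10}'=\omega_{00}'\omega_{11}'.$$
So $\omega_{ij}'=\omega_{ij}$ for all $i,j$. Taking ratios gives $s=s'$ and $t=t'$, and then $\delta=\delta'$. Therefore $B=-\rho A$ for some $\rho>0$.

Any two $3\times3$ restrictions are joined by a chain in which one strategy is replaced at a time. Consecutive restrictions share a nonzero cross difference, so they have the same constant $\rho$. □

## References

Ben-Sasson, E., Kalai, A.T., Kalai, E., 2007. An approach to bounded rationality. In: Advances in Neural Information Processing Systems, pp. 145–152.

Berger, U., 2005. Fictitious play in 2×n games. J. Econ. Theory 120, 139–154.

Brown, G.W., 1951. Iterative solution of games by fictitious play. In: Koopmans, T.C. (Ed.), Activity Analysis of Production and Allocation. Wiley, pp. 374–376.

Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C.H., 2016. Zero-sum polymatrix games: a generalization of minmax. Math. Oper. Res. 41, 648–655.

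Ewerhart, C., Valkanova, K., 2020. Fictitious play in networks. Games Econ. Behav. 123, 182–206.

Gaunersdorfer, A., Hofbauer, J., 1995. Fictitious play, Shapley polygons, and the replicator equation. Games Econ. Behav. 11, 279–303.

Granas, A., Dugundji, J., 2003. Fixed Point Theory. Springer.

Gül, F., Pearce, D., Stacchetti, E., 1993. A bound on the proportion of pure strategy equilibria in generic games. Math. Oper. Res. 18, 548–552.

Harris, C., 1998. On the rate of convergence of continuous-time fictitious play. Games Econ. Behav. 22, 238–259.

Hofbauer, J., 1995. Stability for the best response dynamics. Preprint.

Hofbauer, J., Hopkins, E., 2005. Learning in perturbed asymmetric games. Games Econ. Behav. 52, 133–152.

Jordan, J., 1993. Three problems in learning mixed-strategy Nash equilibria. Games Econ. Behav. 5, 368–386.

Krishna, V., Sjöström, T., 1998. On the convergence of fictitious play. Math. Oper. Res. 23, 479–511.

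Monderer, D., Sela, A., 1996. A 2×2 game without the fictitious play property. Games Econ. Behav. 14, 144–148.

Monderer, D., Shapley, L.S., 1996. Fictitious play property for games with identical interests. J. Econ. Theory 68, 258–265.

Moulin, H., Vial, J.-P., 1978. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. Int. J. Game Theory 7, 201–221.

Ostrovski, G., van Strien, S., 2011. Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. Regul. Chaotic Dyn. 16, 128–153.

Robinson, J., 1951. An iterative method of solving a game. Ann. Math. 54, 296–301.

Shapley, L.S., 1964. Some topics in two-person games. Adv. Game Theory 52, 1–29.

So, G., Ma, Y.-A., 2025. Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907.

Sparrow, C., van Strien, S., Harris, C., 2008. Fictitious play in 3×3 games: the transition between periodic and chaotic behaviour. Games Econ. Behav. 63, 259–291.

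van Strien, S., Sparrow, C., 2011. Fictitious play in 3×3 games: chaos and dithering behaviour. Games Econ. Behav. 73, 262–286.

Volterra, V., 1931. Leçons sur la théorie mathématique de la lutte pour la vie. Gauthier-Villars.
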